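# Decentralized Multi-armed Bandits under Strong Corruption: The Exact Resilience Threshold on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong adversary sees the pulled arm before corrupting its reward. With a logarithmic budget, it can force linear regret on any single-agent bandit algorithm whose uncorrupted regret is logarithmic. Cooperating agents were known to withstand this adversary when it reaches only a minority of them. We show that one uncorrupted agent is enough, even though its identity and the budget $C$ are unknown.

More generally, we determine when regret $O(\ln T+C)$ is attainable, for every network and every family of allowed Byzantine and corruptible sets. The answer depends on one cut parameter $s$. If $s\ge1$, every non-Byzantine agent can achieve regret $O\big((\sum_k \ln T/\Delta_k+C)/s\big)$ up to lower-order terms. If $s=0$, the single-agent impossibility returns. On the complete graph with $b$ Byzantine and $d\ge1$ corruptible agents, $s=(V-2b-d)_+$, and both factors $1/s$ are optimal. The condition $s\ge 1$ also suffices to protect any stochastic learner with $\sqrt T$ regret.

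## 1 Introduction

In the decentralized cooperative multi-agent multi-armed bandit problem (DeCMA2B), $V$ agents on a graph play the same $K$-armed bandit and talk to their neighbors. Two threats have been studied. An adversary may corrupt the rewards that agents observe, within an unknown budget $C$. Agents may also be Byzantine and send arbitrary messages.

Hu, Wang, and Chen (2025) asked whether one algorithm can handle both threats, and proposed DeMABAR. It tolerates a fraction $\alpha<1/2$ of Byzantine neighbors. Its guarantee under corruption depends on the fraction $\beta$ of neighbors that the adversary can reach. For $\beta\le\alpha$, a trimmed mean removes the corruption, and the authors point out that this works even against a *strong* adversary, who sees the pulled arm first. For $\beta>\alpha$, their bound is additive in $C$, but it requires a *weak* adversary, who commits before the pull.

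The distinction is important in practice, since a fake click or review is a reaction to what was displayed. It is also important in theory. A strong adversary can hide the best arm almost for free, because a hidden arm is rarely pulled. A single agent that does not know $C$ has no defense (Liu and Shroff 2019; Rangi et al. 2022). Once most agents are deceived, voting cannot help either. This leads to the question:

*When can a network learn against a strong adversary with an unknown budget, while some of its agents are Byzantine?*

We answer this question for every network. Table 1 shows the answer on the complete graph. As in error-correcting codes, a Byzantine agent counts twice, like an error, and a corruptible agent counts once, like an erasure. Unlike an erasure, its position is unknown.

| Condition | Individual regret against the strong adversary |
|---|---|
| $2b+2d<V$ | $H\ln T/(V-2b-2d)$, for every $C$ |
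| $2b+d<V$ | $(H\ln T+C)/(V-2b-d)$ |
| $2b+d\ge V$ | every logarithmic-regret algorithm suffers $\Omega(T)$ at budget $O(\ln T)$ |

*Table 1: The complete graph with $b$ Byzantine and $d\ge1$ corruptible agents. Here $H=\sum_{\Delta_k>0}1/\Delta_k$. Constants and lower-order terms are omitted. Both thresholds are exact.*

Our contributions are the following.

- **An exact threshold.** We define a cut parameter $s$ and prove that regret $O(\ln T+C)$ is attainable if and only if $s\ge1$. A second parameter characterizes regret that is independent of $C$.
- **A new algorithm.** Audit-and-Follow gives every non-Byzantine agent, including the deceived ones, regret $O((H\ln T+C)/s)$ up to lower-order terms. The coefficient of $C$ contains no factor of $K$ or $\ln T$.
- **An efficient local version.** In the neighborhood model of Hu, Wang, and Chen, the algorithm handles both threats simultaneously whenever $2\alpha+\beta<1$, with $O(V\ln T)$ broadcasts. This condition cannot be relaxed.
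- **A general reduction.** If $s\ge1$, any stochastic learner with $\sqrt T$ regret can be protected at an additive cost linear in $C$.

## 2 Related Work

**Strong corruption.** Jun et al. (2018) and Liu and Shroff (2019) constructed cheap attacks on stochastic bandit algorithms. Rangi et al. (2022) showed that logarithmic cost is the right order, and Bogunovic et al. (2021) and He et al. (2022) proved impossibility results for linear bandits with unknown $C$. Zuo et al. (2023) defeated standard cooperative algorithms by attacking one agent. Known defenses use a bound on $C$, or samples that the learner knows to be verified (Rangi et al. 2022; Shi 2026). We use neither.

**DeCMA2B with weak corruption.** The single-agent model of Lykouris et al. (2018) and Gupta et al. (2019) was extended to teams by Liu et al. (2021) and Ghaffari et al. (2024), and to networks by Hu, Wang, and Chen (2025). These works allow every agent to be corrupted. That is impossible against the strong adversary, so we do not subsume this case.

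**DeCMA2B with Byzantine agents.** Vial et al. (2021, 2022), Mitra et al. (2022), and Zhu et al. (2023) assume that a normal agent can trust its own rewards. Here it cannot.

**Techniques we borrow.** General and mixed fault models come from secure computation (Fitzi et al. 1998; Hirt and Maurer 2000). Our network filter combines fault-avoiding paths (Dolev 1982) with propagation of minima, as in Mitra et al. (2021). Our audits are phased elimination (Auer and Ortner 2010), and Lemma 4 plays the role of the gap-ratio lemma of DeMABAR. Feng et al. (2020) observed that optimism tolerates inflated rewards. Our resignation rule resembles the misspecification tests used in model selection (Wei et al. 2022). The lower bounds combine the covering argument of Fischer et al. (1986) with change of measure (Lai and Robbins 1985).

## 3 Preliminaries

### 3.1 Problem Setup

**Multi-agent bandits.** The agents are the vertices of an undirected graph $G$ on $[V]$. The horizon $T\ge2$ is known. There are $K\ge2$ arms with rewards in $[0,1]$ and means $\mu_k$. Let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$.

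**Faults.** A *fault model* is a nonempty family $\mathcal Z$ of pairs $(B,D)$ of disjoint sets of agents, with $B\ne[V]$. The agents know $G$ and $\mathcal Z$. Before play, the adversary secretly picks $(B,D)\in\mathcal Z$. Agents in $B$ are *Byzantine*, and the others are *normal*. A normal agent is *exposed* if it belongs to $D$, and *clean* otherwise. It is not told which.

Each round $t$ proceeds as follows.

1. Each normal agent $i$ picks an arm $k_{i,t}$, and the rewards $r_{i,t}$ are drawn independently.
2. The adversary, who knows the instance, sees the history and the current arms and rewards. It chooses the observation $\tilde r_{i,t}\in[0,1]$ of each exposed agent. Clean agents observe $r_{i,t}$.
3. Neighbors exchange messages. Byzantine agents may collude and send different messages to different neighbors. There are no signatures.

The adversary has *budget* $C$ if $\sum_{i\in D}\sum_t|\tilde r_{i,t}-r_{i,t}|\le C$ almost surely. The agents do not know $C$.

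**Regret.** Let $R_i(T)=\mathbb E\sum_t\Delta_{k_{i,t}}$. For a Bernoulli instance $\mu$, let $\mathcal R_\mu(T,C)$ be the supremum of $R_i(T)$ over pairs in $\mathcal Z$, adversaries with budget $C$, and normal agents $i$.

An algorithm is *resilient* if, for every Bernoulli instance, there is a constant $p\ge 0$ such that $\mathcal R_\mu(T,C)\le T^{o(1)}(1+C)^p$ uniformly in $C$. It is *immune* if one can always take $p=0$.

**Relationship to earlier settings.** Taking $D=\emptyset$ gives the Byzantine setting, and taking $B=\emptyset$ gives the corruption setting. The weak adversary is a special case of ours. We use two examples.

- The *counting model* allows all pairs with $|B|\le b$ and $|D|\le d$.
- The *local model* allows all pairs in which, for every normal agent $i$, at most a fraction $\alpha$ of its closed neighborhood $\mathcal N(i)$ lies in $B$ and at most a fraction $\beta$ lies in $D$.

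### 3.2 Notation

Let $H=\sum_{\Delta_k>0}1/\Delta_k$, $v_{\min}=\min_i|\mathcal N(i)|$, and $\iota=\ln(4VK\ln(eT))$. We write $\mathrm{kl}$ for the Bernoulli relative entropy.

A *conflict* consists of two pairs $(B,D),(B',D')\in\mathcal Z$, possibly equal, and a connected component $S$ of $G-(B\cup B')$. The members of $S$ hear the rest of the network only through agents that are Byzantine under one of the two pairs. If the second pair is the true one, only the members of $S\setminus D'$ are sure to see a hidden arm correctly. Minimizing over conflicts, define

$$
s=\min|S\setminus D'|,\qquad s_0=\min|S\setminus(D\cup D')|,\qquad s_1=\min_{S\subseteq D\cup D'}|S\setminus D'|,
$$

where $\min\emptyset=\infty$. Thus $s_0\le s\le s_1$. Let $h$ be the minimum of $|S\setminus D|$ over conflicts whose two pairs are equal.

## 4 Algorithm

Hiding a good arm is cheap for the adversary. Promoting a bad arm is expensive, provided that the deceived agents keep pulling it. We therefore use a one-sided filter that prevents hiding, and we require optimistic claims to be backed by pulls. The agents never need to reach agreement.

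### 4.1 Audit-and-Follow

**Filtering mechanism.** A *$(u,g,w)$-filter* is a $w$-round protocol in which each normal agent $j$ has an input $x_j\in[-\infty,\infty)$ and an output $y_j$. For every $(B,D)\in\mathcal Z$, every Byzantine behavior, every set $U$ of at most $u$ agents, and every normal agent $i$, it must satisfy:

- **(F1)** The output $y_i$ is at least the minimum of $x_j$ over the clean agents $j\notin U$ in the component of $i$ in $G-B$.
- **(F2)** There is a nonempty set $W$ of normal agents outside $U$, called *witnesses*, with $x_j\ge y_i$ for all $j\in W$. Either $W$ is a single clean agent, or $|W|\ge g$.

We allow $g=\infty$. In the analysis, $U$ is the set of agents whose samples happen to be misleading. Tolerating $u$ such agents lets each agent explore less. Lemma 1 constructs the filters.

**Parameters.** For levels $0\le\ell\le\lfloor\log_4T\rfloor$, set

$$
\lambda=\frac{2\ln T}{u+1}+2\iota,\qquad n_\ell=w4^\ell,\qquad \epsilon_\ell=\sqrt{\lambda/n_\ell}.
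$$

A *block* is $w$ consecutive pulls of one arm, and a *step* is three blocks. Audit phase $\ell$ of agent $i$ consists of $4^\ell$ blocks on each arm of an active set $A_i^\ell$.

> **Algorithm 1: Audit-and-Follow (agent $i$)**
>
> Set $A_i^0=[K]$, set every table entry $x_i(k,\ell)$ to $-\infty$, and start phase $0$. In step $\tau=1,2,\dots$:
>
> 1. **Follow.** If $\tau\le K$, let $a=\tau$. Otherwise, among the pairs $(k,\ell)$ that $i$ has selected fewer than $4^{\ell+1}$ times, select one with the largest $y_i(k,\ell)$ and let $a=k$. Play a block of $a$. Let $F_i(\tau)$ be the average observed reward of the $w\tau$ pulls made in this line so far.
> 2. **Audit.** If a phase is in progress, play its next block. Otherwise play a block of $a$. If phase $\ell$ has just ended, let $\hat\mu_k$ be the observed mean of $k\in A_i^\ell$ in that phase, let $\hat\mu_*=\max_k\hat\mu_k$, and set
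>    - $x_i(k,\ell)=\hat\mu_*+2\epsilon_\ell$ for each $k\in A_i^\ell$ with $\hat\mu_k\ge\hat\mu_*-10\epsilon_\ell$;
>    - $A_i^{\ell+1}=\{k\in A_i^\ell:\hat\mu_k\ge\hat\mu_*-6\epsilon_\ell\}$.
> 3. **Resign.** If $F_i(\tau)$ exceeds some finite entry of $x_i$, reset all entries to $-\infty$ and abandon auditing permanently.
> 4. **Filter.** Play a block of $a$ while running the filter on every entry of the table. Call the output table $y_i$.
> 5. **Gate.** Suppose that $i$ has not resigned, no phase is in progress, and the last phase was $\ell$. If $y_i(k,m)>-\infty$ for all $m\le\ell$ and $k\in A_i^{m+1}$, start phase $\ell+1$.

The selection cap in line 1 ensures that a claim is followed only about as often as its witnesses tested it. Lines 3 and 5 protect an exposed agent whose best arm has been hidden. That agent can keep auditing a bad arm only while enough witnesses support it. Those witnesses see better rewards in line 1 and resign, unless the adversary keeps paying.

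All proofs are in the Appendix.

**Theorem 1.** *With a $(u,g,w)$-filter, Algorithm 1 gives every normal agent*

$$
R_i(T)=O\Big(\min\{\lambda H,\sqrt{\lambda KT}\}+\frac Cg+wK\Big),
$$

*where the constant is universal.*

### 4.2 The Threshold on Every Network

**Theorem 2.** *Suppose $s\ge1$. For each bound below, there is a filter with which Algorithm 1 attains it at every normal agent.*

*(a)* $\displaystyle R_i(T)=O\Big(\frac{H\ln T+C}{s}+\iota H+VK\Big).$

*(b)* $\displaystyle R_i(T)=O\Big(H\ln T+\frac{C}{s_1}+\iota H+VK\Big).$

*(c) If $s_0\ge1$, then* $\displaystyle R_i(T)=O\Big(\frac{H\ln T}{s_0}+\iota H+VK\Big)$ *for every $C$.*

For the converse, consider the Bernoulli instances $\nu=(\frac12,0,0,\dots,0)$ and $\nu'=(\frac12,1,0,\dots,0)$.

**Theorem 3.** *Fix any network, fault model, and algorithm.*

*(a) If $s=0$, then $\mathcal R_{\nu'}(T,c)\ge(T-c)/4$ for $c=\lceil4V\mathcal R_\nu(T,0)\rceil$.*

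*(b) Let $1\le s_1<\infty$, and let $R_0\ge1$ be an integer. If $\mathcal R_\nu(T,C)$ and $\mathcal R_{\nu'}(T,C)$ are at most $R_0+C/(16s_1)$ for all $C$, then $R_0\ge T/(24V)$.*

*(c) Let $\mu$ be a Bernoulli instance with means in $(0,1)$, and put $\kappa_k=\Delta_k/\mathrm{kl}(\mu_k,\mu^*)$ for suboptimal $k$. If the algorithm is resilient, then $s\ge1$ and*

$$
\liminf_{T\to\infty}\frac{\mathcal R_\mu(T,0)}{\ln T}\ge\max\Big\{\frac1s\max_k\kappa_k,\ \frac1h\sum_k\kappa_k\Big\}.
$$

*If it is immune, then $s_0\ge1$ and $\liminf_T\mathcal R_\mu(T,VT)/\ln T\ge\max_k\kappa_k/s_0$.*

Together, the two theorems give our main result: **a resilient algorithm exists if and only if $s\ge1$, and an immune algorithm exists if and only if $s_0\ge1$.**

**Remark 1.** The optimal coefficient of $C$ is $\Theta(1/s_1)$ whenever $s\ge1$. For means bounded away from $0$ and $1$, we have $\kappa_k=\Theta(1/\Delta_k)$. The coefficient of $\ln T$ in Theorem 2(a) is therefore optimal on every network for two arms, and more generally when one gap dominates $H$. It is optimal on all such instances when $h=O(s)$, which always holds without Byzantine agents.

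**Corollary 1.** *Consider the counting model with $d\ge1$, either on the complete graph or, if $b=0$, on any connected graph. Then*

$$
s=(V-2b-d)_+,\qquad s_0=(V-2b-2d)_+,
$$

*and $s_1=s$ whenever $s_0=0$. In particular, with no Byzantine agents, one clean agent of unknown identity gives every agent regret $O(H\ln T+C+\iota H+VK)$.*

### 4.3 The Local Model

**Corollary 2.** *In the local model, suppose $\gamma=1-2\alpha-\beta>0$. There is a polynomial-time, one-hop version of Algorithm 1 in which the normal agents broadcast $O(V\ln T)$ times in total and*

$$
R_i(T)=O\Big(\frac{H\ln T+C}{\gamma\,v_{\min}}+\iota H+K\Big).
$$

By Corollary 1, the condition $\gamma>0$ is necessary on complete graphs when $\beta>0$ and $\alpha V,\beta V$ are integers.

**Corollary 3.** *In the local model, let $G$ be regular with adjacency matrix $M$. Suppose that the second largest eigenvalue of $(I+M)/v_{\min}$ is at most $\sigma\in[0,\gamma)$. Then $s\ge(\gamma-\sigma)V$.*

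**Remark 2.** On bounded-degree expanders, the coefficients of both $\ln T$ and $C$ thus decrease as $1/V$. Hu, Wang, and Chen avoid multi-hop communication in the Byzantine setting. They quote from Zhu et al. (2023) a lower bound of order $H\ln T/((1-2\alpha)|\mathcal N(i)|)$. Corollary 3 with $\beta=0$ shows that this bound does not extend to algorithms that relay messages.

### 4.4 General Decision Problems

Now let the decisions $\pi$ range over an arbitrary set. Each play returns an independent observation that includes a reward in $[0,1]$ with mean $\mu(\pi)$. The gap of $\pi$ is $\mu^*-\mu(\pi)$, where $\mu^*=\sup_\pi\mu(\pi)$. The adversary may rewrite an exposed agent's entire observation, and pays only for the change in reward.

**Theorem 4.** *Suppose that, for every $n\le T$, a single-agent learner run for $n$ uncorrupted plays has total gap at most $\rho\sqrt n$ with probability at least $1-1/(VT^2)$. If $s\ge1$, there is a multi-agent algorithm that gives every normal agent*

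$$
R_i(T)\le c_V\big((\rho+\sqrt{\ln T})\sqrt T+C\big),
$$

*where $c_V$ depends only on $V$.*

This covers linear bandits, and episodic reinforcement learning with policies as decisions. The coefficient of $C$ is independent of the dimension and of the number of states. The theorem is a feasibility result: our constant is $c_V=V^{O(V)}$.

## 5 Conclusion

Cooperation gives a defense against strong corruption that no single agent has, and the cut condition $s\ge1$ determines exactly when it is available.

Three quantitative questions remain. Our filter for general fault models uses exponential computation and message length. The term $\iota H$, which grows as $\ln\ln T$, is not divided by $s$. Finally, when $h\gg s$ and many arms have comparable gaps, our upper and lower coefficients of $\ln T$ differ.

## References

- Auer, P.; Ortner, R. 2010. UCB revisited. *Periodica Mathematica Hungarica*.
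- Bogunovic, I.; Losalka, A.; Krause, A.; Scarlett, J. 2021. Stochastic linear bandits robust to adversarial attacks. *AISTATS*.
- Dolev, D. 1982. The Byzantine generals strike again. *Journal of Algorithms*.
- Feng, Z.; Parkes, D.; Xu, H. 2020. The intrinsic robustness of stochastic bandits to strategic manipulation. *ICML*.
- Fischer, M.; Lynch, N.; Merritt, M. 1986. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*.
- Fitzi, M.; Hirt, M.; Maurer, U. 1998. Trading correctness for privacy in unconditional multi-party computation. *CRYPTO*.
- Ghaffari, F.; Wang, X.; Zuo, J.; Hajiesmaili, M. 2024. Multi-agent stochastic bandits robust to adversarial corruptions. arXiv:2411.08167.
- Gupta, A.; Koren, T.; Talwar, K. 2019. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*.
- He, J.; Zhou, D.; Zhang, T.; Gu, Q. 2022. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
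- Hirt, M.; Maurer, U. 2000. Player simulation and general adversary structures in perfect multiparty computation. *Journal of Cryptology*.
- Hu, Z.; Wang, Y.; Chen, C. 2025. Robust decentralized multi-armed bandits: From corruption-resilience to Byzantine-resilience. arXiv:2511.10344.
- Jun, K.-S.; Li, L.; Ma, Y.; Zhu, X. 2018. Adversarial attacks on stochastic bandits. *NeurIPS*.
- Lai, T. L.; Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- Liu, F.; Shroff, N. 2019. Data poisoning attacks on stochastic bandits. *ICML*.
- Liu, J.; Li, S.; Li, D. 2021. Cooperative stochastic multi-agent multi-armed bandits robust to adversarial corruptions. arXiv:2106.04207.
- Lykouris, T.; Mirrokni, V.; Paes Leme, R. 2018. Stochastic bandits robust to adversarial corruptions. *STOC*.
- Mitra, A.; Adibi, A.; Pappas, G.; Hassani, H. 2022. Collaborative linear bandits with adversarial agents. arXiv:2206.02834.
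- Mitra, A.; Richards, J.; Sundaram, S. 2021. A new approach to distributed hypothesis testing and non-Bayesian learning. *IEEE Transactions on Automatic Control*.
- Rangi, A.; Tran-Thanh, L.; Xu, H.; Franceschetti, M. 2022. Saving stochastic bandits from poisoning attacks via limited data verification. *AAAI*.
- Shi, M. 2026. Communication-corruption coupling and verification in cooperative multi-objective bandits. arXiv:2601.11924.
- Vial, D.; Shakkottai, S.; Srikant, R. 2021. Robust multi-agent multi-armed bandits. arXiv:2007.03812.
- Vial, D.; Shakkottai, S.; Srikant, R. 2022. Robust multi-agent bandits over undirected graphs. arXiv:2203.00076.
- Wei, C.-Y.; Dann, C.; Zimmert, J. 2022. A model selection approach for corruption robust reinforcement learning. *ALT*.
- Zhu, J.; Koppel, A.; Velasquez, A.; Liu, J. 2023. Byzantine-resilient decentralized multi-armed bandits. arXiv:2310.07320.
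- Zuo, J.; et al. 2023. Adversarial attacks on cooperative multi-agent bandits. arXiv:2311.01698.

## Appendix A: Auxiliary Lemmas

**Lemma 1.**

*(a) If $2u<s$, there is a $(u,g,V)$-filter, where $g$ is the minimum of $|S\setminus D'|-2u$ over the conflicts with $|S\setminus(D\cup D')|\le2u$.*

*(b) In the local model with $\gamma>0$, there is a $(u,\gamma v_{\min}/2,1)$-filter with $u=\lfloor\gamma v_{\min}/4\rfloor$.*

*Proof.* (a) A *hypothesis* is a triple $(B',D',U')$ with $(B',D')\in\mathcal Z$ and $|U'|\le u$. The agents process all hypotheses in parallel.

For a given hypothesis, agent $j\notin B'$ starts with the value $+\infty$ if $j\in D'\cup U'$, and with $x_j$ otherwise. In each of $V$ rounds, it replaces its value by the minimum of that value and those received from neighbors outside $B'$. Missing or malformed messages are ignored. The output $y_j$ is its largest final value over the hypotheses with $j\notin B'$.

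Under the hypothesis $(B,D,U)$, only messages from normal agents are used. The final value at $i$ is then exactly the minimum in (F1), which proves (F1).

For (F2), let $(B',D',U')$ attain $y_i$, and let $S$ be the component of $i$ in $G-(B\cup B')$. Every $j\in S$ is joined to $i$ by a path of fewer than $V$ edges whose vertices are normal and outside $B'$. Hence $y_i\le x_j$ for every $j$ in

$$
W_0=S\setminus(D'\cup U'\cup U).
$$

If $|S\setminus(D\cup D')|>2u$, then $W_0$ contains a clean agent, which we take as the only witness. Otherwise $|W_0|\ge|S\setminus D'|-2u\ge g\ge1$, and we take $W=W_0$.

(b) Agent $i$ collects one value from each member of $\mathcal N(i)$. It discards the $q_i=\lfloor(\alpha+\beta)|\mathcal N(i)|\rfloor+u$ smallest values and outputs the smallest remaining one.

At most $q_i$ members of $\mathcal N(i)$ belong to $B\cup D\cup U$. One of the $q_i+1$ smallest values therefore comes from a clean agent outside $U$, which gives (F1). Among the remaining values, the number that come from normal agents outside $U$ is at least

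$$
|\mathcal N(i)|-q_i-\alpha|\mathcal N(i)|-u\ \ge\ \gamma|\mathcal N(i)|-2u\ \ge\ \gamma v_{\min}/2 .
$$

This gives (F2). ∎

We call the pulls in line 1 *follow pulls*, and the pulls belonging to a phase *audit pulls*. A normal agent has $K+1$ *streams* of level $\ell$: its audit pulls of each arm in phase $\ell$, and its first $4n_\ell$ follow pulls. The agent is *unlucky* if, for some $\ell$, a partial sum of true rewards minus their means along a level-$\ell$ stream exceeds $\sqrt{\lambda n_\ell}$ in absolute value.

**Lemma 2.** *With probability at least $1-1/T$, at most $u$ normal agents are unlucky.*

*Proof.* Fix $u+1$ distinct normal agents, and fix a stream and a sign for each. For a stream of level $\ell$, let $X$ be its signed centered sum so far, and let $n\le4n_\ell$ be its length so far. Consider the process $\exp(\epsilon_\ell X-\epsilon_\ell^2n/8)$, frozen when $X$ first exceeds $\sqrt{\lambda n_\ell}$. At that time its value is at least $e^{\lambda-\lambda/2}=e^{\lambda/2}$.

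Whether a pull belongs to a stream is decided before its reward is drawn, and the rewards in one round are conditionally independent. By Hoeffding's lemma, the product of the $u+1$ processes is a nonnegative supermartingale starting at $1$. All of them cross their thresholds with probability at most $e^{-(u+1)\lambda/2}=e^{-(u+1)\iota}/T$.

Each agent has at most $2(K+1)(1+\log_4T)\le4K\ln(eT)$ signed streams. There are thus at most $e^{(u+1)\iota}$ choices, and a union bound completes the proof. ∎

Let $\Gamma=\min\{\lambda H,\sqrt{\lambda KT}\}$.

**Lemma 3.** *Let $a\ge1$ and $N_k,c_k\ge0$, with $\sum_kN_k\le T$. If $N_k\Delta_k\le a\sqrt{\lambda N_k}+c_k$ for all $k$, then $\sum_kN_k\Delta_k\le a^2\Gamma+2\sum_kc_k$.*

*Proof.* For $\Delta_k>0$ we have $a\sqrt{\lambda N_k}\le N_k\Delta_k/2+a^2\lambda/(2\Delta_k)$. Rearranging and summing gives the bound with $\lambda H$. Cauchy–Schwarz gives the bound with $\sqrt{\lambda KT}$. ∎

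## Appendix B: Upper Bounds

### B.1 Proof of Theorem 1

We work on the event of Lemma 2 and take $U$ to be the set of unlucky agents. This is legitimate because (F1) and (F2) hold deterministically for all $U$. Call an agent *good* if it is clean and not unlucky. All statements concern steps within the horizon.

Let $C_{j,k}$ be the total corruption of agent $j$'s observations of arm $k$. Write $C_{j,\cdot}=\sum_kC_{j,k}$ and $C_{\cdot,k}=\sum_jC_{j,k}$. Let $\Phi_j(\tau)$ be the total gap of $j$'s follow pulls through step $\tau$.

For a normal agent $j\notin U$, the estimates of a completed phase $\ell$ satisfy

$$
|\hat\mu_k-\mu_k|\le\epsilon_\ell+C_{j,k}/n_\ell. \tag{1}
$$

Using the follow stream of the level $\ell$ with $4^\ell\le\tau<4^{\ell+1}$, we also have

$$
\Big|F_j(\tau)-\mu^*+\frac{\Phi_j(\tau)}{w\tau}\Big|\le\sqrt{\frac{\lambda}{w\tau}}+\frac{C_{j,\cdot}}{w\tau}. \tag{2}
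$$

A finite entry $x_j(k,\ell)$ is at most $\hat\mu_k+12\epsilon_\ell$, so (1) gives

$$
x_j(k,\ell)\le\mu_k+13\epsilon_\ell+C_{j,k}/n_\ell. \tag{3}
$$

Finally, if the numbers $c_j\ge0$ vanish at clean agents, then every witness set satisfies

$$
\min_{j\in W}c_j\le\frac1g\sum_jc_j. \tag{4}
$$

Define $\mathcal K_\ell=\{k:\Delta_k\le8\epsilon_\ell\}$.

**Lemma 4.** *A good agent $j$ never resigns. Once it has completed phase $\ell$, we have $\mathcal K_{\ell+1}\subseteq A_j^{\ell+1}\subseteq\mathcal K_\ell$, and $x_j(k,\ell)\ge\mu^*$ for all $k\in\mathcal K_\ell$.*

*Proof.* Assume inductively that $\mathcal K_\ell\subseteq A_j^\ell$, which holds for $\ell=0$. Then an optimal arm is active, so (1) gives

$$
|\hat\mu_*-\mu^*|\le\epsilon_\ell,\qquad |(\hat\mu_*-\hat\mu_k)-\Delta_k|\le2\epsilon_\ell .
$$

Every arm with $\Delta_k\le4\epsilon_\ell=8\epsilon_{\ell+1}$ is retained, and every retained arm has $\Delta_k\le8\epsilon_\ell$. Every arm of $\mathcal K_\ell$ receives a finite entry, and every finite entry of level $\ell$ is at least $\mu^*+\epsilon_\ell$.

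Such an entry exists only at steps $\tau\ge4^\ell$. At those steps (2) gives $F_j(\tau)\le\mu^*+\epsilon_\ell$, so the agent does not resign. ∎

The next lemma shows that the good agents produce optimistic entries as fast as any agent can use them.

**Lemma 5.** *At every step $\tau>K$, every normal agent $i$ selects a pair with $y_i(k,\ell)\ge\mu^*$.*

*Proof.* Let $T_\ell=K+\sum_{m<\ell}4^{m+1}|\mathcal K_m|$. We show by induction that all good agents complete phase $\ell$ by step $T_\ell$. This holds for $\ell=0$.

Suppose it holds for $\ell$. By Lemma 4 and (F1), the filter outputs at every step from $T_\ell$ onward satisfy

$$
y_i(k,m)\ge\mu^*\qquad\text{for all normal } i,\ m\le\ell,\ k\in\mathcal K_m. \tag{5}
$$

A good agent $j$ has $A_j^{m+1}\subseteq\mathcal K_m$, so it passes the gate for phase $\ell+1$ no later than step $T_\ell$. That phase takes at most $4^{\ell+1}|\mathcal K_\ell|$ steps. This completes the induction.

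Now let $T_\ell<\tau\le T_{\ell+1}$. The output of step $\tau-1$ satisfies (5). The pairs in (5) allow $T_{\ell+1}-K$ selections in total, and agent $i$ has made only $\tau-1-K<T_{\ell+1}-K$ selections. One of these pairs is therefore still available. ∎

**Lemma 6.** *The follow pulls of every normal agent have total gap at most*

$$
\Phi:=wK+2^{10}\Gamma+12C/g .
$$

*Proof.* The first $K$ steps contribute at most $wK$. Let $N_k$ be the number of later follow pulls of arm $k$. If $N_k>0$, let $\ell$ be the highest level selected together with $k$. The selection caps give

$$
N_k\le w\sum_{m\le\ell}4^{m+1}\le6n_\ell .
$$

By Lemma 5 and (F2), the pair $(k,\ell)$ had witnesses with $x_j(k,\ell)\ge\mu^*$. By (3) and (4), $\Delta_k\le13\epsilon_\ell+C_{\cdot,k}/(gn_\ell)$. Since $13\sqrt6\le32$,

$$
N_k\Delta_k\le32\sqrt{\lambda N_k}+6C_{\cdot,k}/g .
$$

Now apply Lemma 3. ∎

**Lemma 7.** *The audit pulls of every normal agent $i$ have total gap at most $19\Phi$.*

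*Proof.* Phase $0$ contributes at most $wK\le\Phi$. If $i$ never passes the gate, we are done. Otherwise, let $\tau$ be the last step at which it does, and let $\ell+1$ be the phase that it then starts.

For $k\in A_i^1$, let $m(k)$ be the largest $m\le\ell$ with $k\in A_i^{m+1}$, and put $N_k=n_{m(k)}$. Put $N_k=0$ for the other arms. After phase $0$, arm $k$ receives at most $6N_k$ audit pulls. Also, $i$ has audited $k$ in phase $m(k)$ by step $\tau$, so

$$
\sum_kN_k\le w\tau. \tag{6}
$$

Fix $k\in A_i^1$ and write $m=m(k)$. The gate gives $y_i(k,m)>-\infty$ at step $\tau$. Each witness $j$ for this output has a finite entry, so it passed the resignation test in that step. Thus $F_j(\tau)\le x_j(k,m)$. By (2), (3), and Lemma 6,

$$
\mu^*-\frac{\Phi+C_{j,\cdot}}{w\tau}-\sqrt{\frac\lambda{w\tau}}\ \le\ \mu_k+13\epsilon_m+\frac{C_{j,k}}{N_k}.
$$

By (6), $\sqrt{\lambda/(w\tau)}\le\epsilon_m$. Multiply by $N_k$ and apply (4) with $c_j=C_{j,k}+N_kC_{j,\cdot}/(w\tau)$. This yields

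$$
N_k\Delta_k\le14\sqrt{\lambda N_k}+\frac{C_{\cdot,k}}g+\frac{N_k}{w\tau}\Big(\Phi+\frac Cg\Big).
$$

Lemma 3 and (6) give $\sum_kN_k\Delta_k\le196\Gamma+4C/g+2\Phi\le3\Phi$. The total gap of the audit pulls is at most $\Phi+6\cdot3\Phi$. ∎

Every block outside a phase uses the current follow arm, and a step has three blocks. The total gap of all pulls is therefore at most $3\Phi+19\Phi$. The failure event of Lemma 2 adds at most $1$ in expectation. Hence $R_i(T)\le22\Phi+1$, which proves Theorem 1. ∎

### B.2 Proofs of Theorem 2 and the Corollaries

**Theorem 2.** Apply Theorem 1 with the filter of Lemma 1(a).

- For (a), take $u=\lfloor s/4\rfloor$. Then $u+1\ge s/4$ and $g\ge s/2$.
- For (b), take $u=0$. Then $g=s_1$.
- For (c), take $u=\lfloor s_0/4\rfloor$. Then $2u<s_0\le s$, so $g=\infty$. ∎

**Corollary 1.** In every conflict, $S$ is the whole complement of $B\cup B'$. Its smallest possible size is $\max\{1,V-2b\}$. The sets $D$ and $D'$ can be any subsets of $S$ with at most $d$ elements each. The formulas follow, using $d\ge1$ when $V\le2b$. The last claim is Theorem 2(a) with $b=0$ and $d=V-1$. ∎

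**Corollary 2.** Apply Theorem 1 with the filter of Lemma 1(b). An agent broadcasts only when its table changes, and its neighbors use the last well-formed table received from it, initially all $-\infty$. A table changes only at the end of a phase or on resignation. This happens $O(\ln T)$ times. ∎

**Corollary 3.** Fix a conflict and let $W=S\setminus D'$. Every $j\in S$ is normal under both pairs, and $\mathcal N(j)\setminus(B\cup B')\subseteq S$. Hence $|\mathcal N(j)\cap W|\ge\gamma v_{\min}$, and in particular $W\ne\emptyset$. Splitting the indicator $\mathbf 1_W$ into its constant part and the orthogonal remainder gives

$$
\gamma|W|\le\mathbf 1_W^\top\frac{I+M}{v_{\min}}\mathbf 1_W\le\frac{|W|^2}V+\sigma|W| .
$$

Thus $|W|\ge(\gamma-\sigma)V$. ∎

## Appendix C: Lower Bounds

### C.1 One Execution with Two Explanations

Fix a conflict, a Bernoulli instance $\mu$, and an arm $k$ with $\Delta_k>0$. Let $\mu'$ agree with $\mu$ except that $\mu'_k=\mu^*+\eta$, where $\eta>0$. Put

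$$
X=B'\setminus B,\qquad Y=B\setminus B',\qquad O=[V]\setminus(S\cup B\cup B').
$$

No edge joins $S$ to $O$.

Build an auxiliary system with one copy of each agent in $S\cup X\cup Y$ and two copies $O_1,O_2$ of $O$. Every copy runs the algorithm of the agent it represents. The sets $S\cup X\cup Y$, $X\cup O_1$, and $Y\cup O_2$ are each wired internally as in $G$. On all its other links, a copy hears silence.

Given $P\subseteq S$, the copies in $P\cup Y\cup O_2$ draw rewards from $\mu'$, and the others draw from $\mu$. Let $\mathbb Q_P$ and $\mathbb E_P$ denote the resulting law and expectation. For $A\subseteq S$, let $Z_A$ be the total number of pulls of arm $k$ by agents in $A$.

**Lemma 8.** *Let $c\ge0$ be an integer. If $P\subseteq D$, then for every $A\subseteq S$,*

$$
\Delta_k\,\mathbb E_P\big[Z_A\mathbf 1\{Z_P\le c\}\big]\le|A|\,\mathcal R_\mu(T,c), \tag{7}
$$

$$
\Delta_k\,c\,\mathbb Q_P(Z_P>c)\le|P|\,\mathcal R_\mu(T,c). \tag{8}
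$$

*If $S\setminus P\subseteq D'$, then*

$$
\eta\,(T-c)\,\mathbb Q_P(Z_S\le c)\le\mathcal R_{\mu'}(T,c). \tag{9}
$$

*Proof.* The copies in $S\cup X\cup O_1$ are wired as $G-B$, and all their other links correspond to neighbors in $B$. If $P\subseteq D$, their joint law is that of a real execution on $\mu$ with fault pair $(B,D)$. In this execution, the Byzantine agents simulate $Y\cup O_2$ and send the messages or silences prescribed by the auxiliary system. The adversary replaces each reward of arm $k$ at an agent of $P$ by a fresh Bernoulli$(\mu'_k)$ sample.

Each replacement costs at most $1$. Stop the replacements after the first $c$, which gives an adversary with budget $c$. Under the natural coupling, the execution is unchanged on $\{Z_P\le c\}$. On the complement, the agents in $P$ still pull $k$ more than $c$ times. Summing the regrets over $A$ gives (7), and summing them over $P$ gives (8).

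Symmetrically, if $S\setminus P\subseteq D'$, the copies in $S\cup Y\cup O_2$ form a real execution on $\mu'$ with fault pair $(B',D')$. Here the adversary replaces the rewards of arm $k$ in $S\setminus P$ by Bernoulli$(\mu_k)$ samples. Stop it after $c$ replacements. On $\{Z_S\le c\}$ the execution is unchanged, and each agent of $S$ makes at least $T-c$ pulls with gap at least $\eta$. This gives (9). ∎

### C.2 Proof of Theorem 3

For (a) and (b), take $\mu=\nu$, $\mu'=\nu'$, and $k=2$. Then $\Delta_k=\eta=1/2$.

**Part (a).** Choose a conflict with $S\subseteq D'$, and let $P=\emptyset$. By (7) with budget $0$, we have $\mathbb E_\emptyset Z_S\le2V\mathcal R_\nu(T,0)$. Markov's inequality gives $\mathbb Q_\emptyset(Z_S\le c)\ge1/2$. Now apply (9).

**Part (b).** Choose a conflict that attains $s_1$, and let $P=S\setminus D'$. Then $|P|=s_1$, $P\subseteq D$, and $S\setminus P\subseteq D'$.

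Put $c=16s_1R_0$, so that $\mathcal R_\nu(T,c)\le2R_0$. By (8) and (7),

$$
\mathbb Q_P(Z_P>c)\le\tfrac14,\qquad \mathbb E_P\big[Z_S\mathbf 1\{Z_P\le c\}\big]\le4VR_0 .
$$

For $c'=16VR_0$, Markov's inequality then gives $\mathbb Q_P(Z_S\le c')\ge1/2$. By (9),

$$
\frac{T-c'}4\le R_0+\frac{c'}{16s_1}\le2VR_0 .
$$

Hence $T\le24VR_0$.

**Part (c).** Suppose the algorithm is resilient. If $s=0$, part (a) gives linear regret at a budget $T^{o(1)}$, which is a contradiction. So $s\ge1$.

Fix any conflict, a suboptimal arm $k$, and small $\eta,\delta>0$. Let $P=S\setminus D'$ and $\mathcal E=\{Z_S\le\lceil T^\delta\rceil\}$. By (7) with budget $0$ and Markov's inequality, $\mathbb Q_\emptyset(\mathcal E)\to1$. By (9), $\mathbb Q_P(\mathcal E)\le T^{p\delta-1+o(1)}$, where $p$ is the resilience exponent for $\mu'$.

The two systems differ only in the law of arm $k$ at the agents of $P$. The chain rule and data processing for relative entropy give

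$$
\mathrm{kl}(\mu_k,\mu'_k)\,\mathbb E_\emptyset Z_P
\ \ge\ \mathbb Q_\emptyset(\mathcal E)\ln\frac1{\mathbb Q_P(\mathcal E)}-\ln2
\ \ge\ (1-p\delta-o(1))\ln T. \tag{10}
$$

For a conflict that attains $s$, (7) gives $\Delta_k\mathbb E_\emptyset Z_P\le s\,\mathcal R_\mu(T,0)$. Letting $\delta\to0$ and then $\eta\to0$ proves the lower bound $\kappa_k/s$.

For a conflict with equal pairs that attains $h$, we have $X=Y=\emptyset$. Under $\mathbb Q_\emptyset$, the set $S$ then behaves as in the uncorrupted execution on $\mu$ with silent Byzantine agents. This execution is the same for every $k$. We may therefore sum the regret forced by (10) over all suboptimal arms. Averaging over the $h$ agents of $P$ gives the lower bound $\sum_k\kappa_k/h$.

Finally, suppose the algorithm is immune, and take a conflict that attains $s_0$. Repeat the argument with $\mathbb Q_{P\cap D}$ in place of $\mathbb Q_\emptyset$, using (7) with budget $VT$. The two systems now differ only at the $s_0$ agents of $P\setminus D$, so

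$$
\mathrm{kl}(\mu_k,\mu'_k)\,\mathbb E_{P\cap D}Z_{P\setminus D}\ge(1-o(1))\ln T .
$$

This forces $s_0\ge1$. By (7), $\Delta_k\mathbb E_{P\cap D}Z_{P\setminus D}\le s_0\mathcal R_\mu(T,VT)$. Letting $\eta\to0$ completes the proof. ∎

## Appendix D: General Decision Problems

We prove Theorem 4. Let $\xi=\rho+\sqrt{\ln(2VT)}$ and $J=V^V$. Epoch $m\ge0$ uses $n=2^m$ and $\delta_m=\xi/\sqrt n$.

Each agent keeps a benchmark $\theta_i$, initially $0$. A *guarded run* consists of at most $n$ plays. It is aborted as soon as, for some $t$, its first $t$ observed rewards sum to less than $t\theta_i-4\xi\sqrt n$. In each epoch, agent $i$ does the following.

1. It makes a guarded run of a fresh copy of the learner. If the run is not aborted, it proposes the uniform distribution over the $n$ decisions played.
2. For $V$ rounds, it relays proposals along all simple paths. Each proposal is labelled by its path and is accepted only from the last agent on that path. Agent $i$ keeps at most one proposal per path. Its list has at most $J$ entries, and includes every proposal made in its component of $G-B$.
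3. It makes a guarded run of each listed proposal $q$, drawing a fresh decision from $q$ for each play. If the run is not aborted, it sets $x_i(q)$ to the observed average. All other entries are $-\infty$.
4. It runs the filter of Lemma 1(a) with $u=0$ on every entry. The tables are constant outside a finite set, so they have finite descriptions. It picks a proposal that maximizes $y_i(q)$, plays it $n$ times, and sets $\theta_i$ to the observed average.

Stages 1 and 3 are padded to $n$ and $Jn$ rounds. During padding and communication, the agent plays its choice from the previous epoch, or an arbitrary decision in epoch $0$.

By the maximal Azuma–Hoeffding inequality, the learner's guarantee, and a union bound, the following hold with probability at least $1-2/T$.

- In each run of stages 1, 3, and 4, all partial sums of true rewards minus their conditional means have absolute value at most $\xi\sqrt n$.
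- Each run of the learner at a clean agent has total gap at most $\rho\sqrt n$.

We work on this event. Let $C_m$ be the total corruption in epoch $m$.

**Clean agents supply a good proposal.** At the start of epoch $m$, a clean agent $j$ has $\theta_j\le\mu^*+2\delta_m$. The first $t$ rewards of its learner sum to at least

$$
t\mu^*-2\xi\sqrt n\ \ge\ t\theta_j-4\xi\sqrt n .
$$

So its run is not aborted, and its proposal $q$ has mean at least $\mu^*-\delta_m$. The same inequality shows that no clean agent aborts a run of $q$. Every clean agent in the same component of $G-B$ therefore gives $q$ an entry of at least $\mu^*-2\delta_m$.

**Every normal agent makes a good choice.** Since $s\ge1$, each component of $G-B$ contains a clean agent. By (F1), the proposal $q_i$ chosen by a normal agent $i$ satisfies $y_i(q_i)\ge\mu^*-2\delta_m$. By (F2), some normal agent observed at least this average over $n$ plays of $q_i$. Hence, at the end of the epoch,

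$$
\mu(q_i)\ge\mu^*-3\delta_m-C_m/n,\qquad \theta_i\ge\mu^*-4\delta_m-2C_m/n. \tag{11}
$$

**Regret.** By (11), stage 4 of epoch $m$ costs at most $3\xi\sqrt n+C_m$, apart from its communication rounds.

Consider a guarded run in epoch $m+1$. It has at most $2n$ plays and passed the guard up to its last play. By (11), its total gap is at most

$$
1+2n(4\delta_m+2C_m/n)+5\xi\sqrt{2n}+C_{m+1}=O(\xi\sqrt n+C_m+C_{m+1}).
$$

There are at most $J+1$ such runs. The $O(Jn)$ padding and communication rounds of epoch $m+1$ each cost at most $3\delta_m+C_m/n$ in conditional expectation. Epoch $0$ costs $O(J)$, and the failure event adds at most $2$. Summing over the epochs gives

$$
R_i(T)=O\big(J(\xi\sqrt T+C)\big),
$$

which proves Theorem 4. ∎
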